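# The Power Cost of Heterogeneous Means under Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much power a test of an average mean must give up to remain valid when the individual means are arbitrary. For an $m$-dependent Gaussian series of length $T$ whose means are known to be equal, the loss relative to the known-variance test can be made $o(T^{-2/3})$. Without that knowledge, every test loses at least $(L^\star+o(1))T^{-2/3}$, even when the means are in fact equal. The constant $L^\star$ is found in closed form, and depends on the process only through $m/2$ minus the mean lag of its Wold representation. The bound is attained by a $t$-test that adds $m-1$ periodogram ordinates at nonzero frequencies to a prewhitened quadratic spectral estimator, and that stays valid under nonstationary covariances. The exact loss is also obtained for two-way clustered panels with serial correlation. As a corollary, the size–power frontier of Lazarus, Lewis, and Stock constrains all tests once means are heterogeneous.

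## 1 Introduction

Let $Y_1,\dots,Y_T$ be serially dependent with unrestricted means $\mu_1,\dots,\mu_T$, and consider testing whether the average mean is zero. Unrestricted means appear whenever inference conditions on potential outcomes or omitted factors. Yap (2026) shows that quadratic forms cannot then estimate the variance of $\sum_tY_t$ consistently, characterizes those that are conservative, and ranks them by the size of their correction, their level, and their mean squared error. The recommended estimator sets the negative eigenvalues of the plug-in weight matrix to zero.

These criteria rank estimators within a class. They leave open the question that motivates the ranking: *among all tests that are valid under arbitrary means, which is the most powerful, and how much power does it lose?* For time series and nondegenerate panels the loss can be made to vanish, so the answer lies in its rate and constant. This paper finds both, and makes three contributions.

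First, Section 3 bounds the power of every test (Theorem 1). The loss is at least of order $T^{-2/3}$, even if the errors are known to follow a moving average of fixed order. Heterogeneous means can fill any gap between the error spectrum and the observed spectrum, which turns a parametric problem into a nonparametric one.

Second, Section 4 attains the bound with its constant (Theorem 2). The main step is an interpolation formula that identifies both the least favorable error spectrum and the cheapest protection against it. The test is valid for nonstationary banded covariances and unbounded means, and its tuning can be learned from the data (Corollary 1).

Third, the results are applied to existing procedures and to panels. Section 5 shows that eigenvalue truncation of the $m$-dependence plug-in has a loss that does not vanish, and extends the frontier of Lazarus, Lewis, and Stock (2021) (LLS) to all tests. Section 6 gives the exact loss under two-way clustering with cross-cluster serial correlation (Theorem 3).

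As in most higher-order theory for autocorrelation-robust tests, the data are Gaussian and the mean is scalar. The lag $m$ is fixed and known.

**Related literature.** Three lines of work are close.

The first is conservative variance estimation. Harshaw, Middleton, and Sävje (2026), Klosin and Roth (2026), and Yap (2026) establish optimality or admissibility of variance estimators and bounds. Glinnan (2026) shows that HAC standard errors are conservative in design-based time series. Chan (2022) and Casini, Deng, and Perron (2021) study how a time-varying mean contaminates long-run variance estimators. The cost measured here is different: it is paid when there is no contamination, and it applies to every test.

The second is optimal autocorrelation-robust inference with a constant mean. The quadratic spectral (QS) kernel is optimal among positive semidefinite kernels for estimation (Andrews, 1991) and for testing (Sun and Yang, 2020; LLS). The expansion in Lemma 3 below is of the type developed by Sun, Phillips, and Jin (2008). The restriction on kernels matters, because flat-top kernels converge faster when the spectrum is smooth (Politis, 2011).

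The closest result on general tests is Dou (2024), who derives finite-sample optimal tests over a nonparametric class of spectra with a known bound on persistence. The idea of a least favorable spectrum that is a pointwise maximum comes from that line of work. Here the maximum is generated by the means within a finite-dimensional model, no persistence bound is supplied, and the attaining test does not require stationarity.

The third is approximation theory. Lemma 1 is a second-derivative formula in the style of M. Riesz's interpolation formula. Its nodes and extremal function are familiar from Bernstein inequalities for rational functions (Li, Mohapatra, and Rodriguez, 1995; Borwein and Erdélyi, 1996).

## 2 Framework and Power Loss

### 2.1 Statistical model and robust tests

Fix $m\ge1$. We observe $Y\sim N(\mu,\Sigma)$ in $\mathbb R^T$ and test $H_0:\bar\mu=0$. Write
$$u=T^{-1/2}\mathbf 1,\qquad Q=I-uu',\qquad S=u'Y,\qquad \theta=\operatorname{Var}(S),\qquad \epsilon=T^{-2/3}.$$
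For $\Lambda<\infty$, let
$$\mathcal S_T(\Lambda)=\{\Sigma\succeq0:\ \Sigma_{st}=0\text{ if }|s-t|>m,\quad 0<\max_t\Sigma_{tt}\le\Lambda\theta\}.$$
This is the banded cone of Yap (2026) with a nondegeneracy condition. It does not impose stationarity.

Fix $\alpha\in(0,0.3]$, and let $z=z_{1-\alpha/2}$ and $c=z^2>1$. A test is any measurable function $\chi_T$ of the data with values in $[0,1]$.

**Definition 1.** A sequence of tests is *robust* if, for every $\Lambda$,
$$\sup\{\mathbb E_{\mu,\Sigma}\,\chi_T:\ \bar\mu=0,\ \Sigma\in\mathcal S_T(\Lambda)\}\le\alpha+o(\epsilon).$$

Tests with exact level $\alpha$ are robust. The tolerance $o(\epsilon)$ prevents a test from gaining power through size distortion at the order studied.

### 2.2 Benchmark alternatives

Let $p(x)=\sum_{j=0}^mp_jx^j$ be a real polynomial with no zero in the closed unit disk; $p_m$ may be zero. Power is evaluated at
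$$Y_t=\beta+X_t,\qquad X_t=\sum_{j=0}^mp_j\xi_{t-j},\qquad \beta=\pm\delta\sqrt{\psi(0)/T},\tag{1}$$
where the $\xi_t$ are independent $N(0,1)$, $\delta>0$, and $\psi(\omega)=|p(e^{i\omega})|^2$. Every stationary $m$-dependent Gaussian series with a positive spectrum has such a representation.

Let $H_d(x)=\Pr\{(N(0,1)+d)^2>x\}$. The known-variance test has power $H_\delta(c)+O(1/T)$. With $\mathbb E_\pm$ denoting the two signs in (1), the *loss* of a test is
$$L_T=H_\delta(c)-\tfrac12(\mathbb E_+\chi_T+\mathbb E_-\chi_T).$$
With $\phi$ the standard normal density, define
$$k=e^{-\delta^2/2}\cosh(z\delta),\qquad \gamma=kz\phi(z),\qquad \lambda=z\delta\tanh(z\delta),$$
$$\tau=\frac m2-\frac{\sum_jjp_j}{\sum_jp_j},\qquad L^\star(\tau)=\frac{3\gamma}{5}\Big(\frac{3\pi\lambda\tau}{2}\Big)^{2/3}.\tag{2}$$
Section 4.1 shows that $\tau>0$. For an even function $f$, let $\mathsf T[f]$ be the $T\times T$ matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi f(\omega)e^{i(s-t)\omega}d\omega$. The covariance in (1) is $\Psi=\mathsf T[\psi]$.

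## 3 Impossibility and the Power Envelope

The first result places no restriction on the form of the test.

**Theorem 1 (Unavoidable loss).** *For every $p$ and $\delta$, every robust sequence of tests satisfies*
$$\liminf_{T\to\infty}T^{2/3}L_T\ge L^\star(\tau).$$

The theorem follows from a bound that involves only one competing spectrum. The multiplier $\rho$ is used in Section 5.3, and part (b) in Section 6.

**Proposition 1 (Two spectra).** *Let $f$ be even and continuous, with $0\le f<\psi$ for $0<|\omega|\le\pi$ and*
$$f(\omega)/\psi(\omega)=1-\kappa^2\omega^2+o(\omega^2),\qquad\kappa>0.$$
*For any sequence of tests, let $\alpha_0$ be the rejection probability under $N(0,\Psi)$. Let $\alpha_f$ be the supremum of the rejection probability under $N(\mu,\sigma^2\mathsf T[f])$ over $\bar\mu=0$ and $\sigma>0$.*

*(a) For every $\rho>0$,*
$$L_T+k\{(1-\rho)\alpha_0+\rho\alpha_f-\alpha\}\ge\{\rho^{1/3}L^\star(\kappa)+o(1)\}\,\epsilon.\tag{3}$$

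*(b) Let $r=r_T\ge0$ converge. Add $ruu'$ to every covariance matrix, and set $\beta=\pm\delta\sqrt{(\psi(0)+r)/T}$. Then (3) holds with its right side multiplied by $w^{5/3}$, where $w=\lim\psi(0)/(\psi(0)+r)$.*

For intuition, take errors with spectrum $\sigma^2f$ and $\sigma$ slightly above one, so that the long-run variance is larger than under the benchmark. Draw the means from a Gaussian process with spectrum $(\psi-\sigma^2f)_+$ and center them. The data then have spectrum close to $\max(\psi,\sigma^2f)$, which differs from $\psi$ only by a narrow parabolic cap at frequency zero. A test must either raise its critical value or respond to a noisy measurement of that cap. Both cost power.

**Remark 1 (Small heterogeneity gives the same rate).** Take $f=\psi-\eta\sin^2(\omega/2)$ with $0<\eta\le\min\psi$. Under the prior just described, $\|\mu\|^2/T$ has mean at most $\eta/2$ and variance $O(1/T)$, so it exceeds $\eta$ with probability $O(1/T)$. The proof of Proposition 1 therefore gives a loss of order $T^{-2/3}$ even for tests that are valid only when $\|\mu\|^2\le\eta T$.

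## 4 Optimal Robust Testing

### 4.1 An interpolation formula

Proposition 1 is strongest for the spectrum below $\psi$ that falls away from $\psi(0)$ most quickly. To find it, write $p(x)=p_0\prod_{j=1}^m(1-a_jx)$ with $|a_j|<1$, and define the continuous phase
$$\Theta(\omega)=\frac{m\omega}2-\arg\frac{p(e^{i\omega})}{p(1)},\qquad\Theta(0)=0.$$
It is odd, and
$$\Theta'(\omega)=\frac12\sum_{j=1}^m\frac{1-|a_j|^2}{|1-a_je^{i\omega}|^2}>0,\qquad\Theta'(0)=\tau,\qquad\Theta(2\pi)=m\pi.$$
For $l=1,\dots,2m-1$, define nodes $\omega_l\in(0,2\pi)$ and positive weights $q_l$ by
$$\Theta(\omega_l)=\frac{l\pi}2,\qquad q_l=\frac{\tau}{4\Theta'(\omega_l)\sin^2(\omega_l/2)}.$$

**Lemma 1.** *The function $\psi\cos^2\Theta$ is an even trigonometric polynomial of degree at most $m$, and $\sum_{l\text{ odd}}q_l=\tau^2$. If $f$ is any even trigonometric polynomial of degree at most $m$ and $\tilde f=\psi(0)f/\psi$, then*
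$$\tfrac12\tilde f''(0)+\tau^2\tilde f(0)+\sum_{l\text{ even}}q_l\{\tilde f(\omega_l)-\tilde f(0)\}=\sum_{l\text{ odd}}q_l\tilde f(\omega_l).\tag{4}$$

When $0\le f\le\psi$ and $f(0)=\psi(0)$, formula (4) gives $\kappa\le\tau$, with equality for $f=\psi\cos^2\Theta$. For any $f\ge0$, it bounds the downward curvature at zero by the values of $f$ at zero and at the $m-1$ even nodes. This is useful because heterogeneous means can only raise the expected periodogram at those nodes.

### 4.2 The optimal test

Choose $p$ and a bandwidth $h=h_0T^{-1/3}$ with $h_0>0$. The QS window and the prewhitened periodogram (Andrews and Monahan, 1992) are
$$K(\omega)=\frac3{4h}\Big(1-\frac{\omega^2}{h^2}\Big)_+,\qquad \mathcal I(\omega)=\frac{\psi(0)}{T\psi(\omega)}\Big|\sum_t(Y_t-\bar Y)e^{it\omega}\Big|^2.$$
The variance estimator is
$$\widehat V=\Big\{1+\frac{3\pi}{2Th}+\frac{h^2}5\Big(\tau^2-\sum_{l\text{ even}}q_l\Big)\Big\}\int K\mathcal I\,d\omega+\frac{h^2}5\sum_{l\text{ even}}q_l\,\mathcal I(\omega_l).\tag{5}$$
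Thus $\widehat V=Y'QAQY$ for a Toeplitz matrix $A$ that is positive semidefinite for large $T$. The term $3\pi/(2Th)$ compensates for demeaning.

Heteroskedasticity makes $\widehat V$ noisier, and the critical value must allow for it. Cut the sample into consecutive blocks of length $\ell=\lfloor T^{1/6}\rfloor$, ignoring a final incomplete block. Let $u_n$ be $\ell^{-1/2}$ times the indicator of block $n$, and put
$$\widehat B=\frac{\ell}{3T}\sum_n(u_n'QY)^4,\qquad b_T=\frac{6\pi}{5Th}.$$
The test rejects when $\widehat V>0$ and
$$S^2>c\Big(\widehat V+\frac{c+1}2\,b_T\,\frac{\widehat B}{\widehat V}\Big).\tag{6}$$

**Theorem 2 (Validity and optimality).**

*(a) For every choice of $p$ and $h_0$, the test (6) is robust.*

*(b) At the benchmark (1) with the same $p$,*
$$L_T=\gamma\Big(\frac{\tau^2h^2}5+\frac{3\pi\lambda}{5Th}\Big)+o(\epsilon).$$
*In particular, $h^3=3\pi\lambda/(2\tau^2T)$ gives $T^{2/3}L_T\to L^\star(\tau)$.*

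Theorems 1 and 2 identify the power envelope of robust tests as
$$H_\delta(c)-L^\star(\tau)\,T^{-2/3}+o(T^{-2/3}).$$
A wrong choice of $p$ affects power but not validity, and the test does not use $\Lambda$.

### 4.3 Adaptation

Conditioning on part of the sample turns that part into a heterogeneous mean, which the test already tolerates. The tuning can therefore be estimated.

**Corollary 1.** *Fix $\delta$ and a compact set $\mathcal K$ of admissible polynomials with $p_0=1$. Let $\hat p\in\mathcal K$ be computed from the first $\lfloor T^{1/7}\rfloor$ observations and be consistent for $p/p_0$ under (1), for example by matching autocorrelations. The test (6), using $\hat p$ and its optimal bandwidth, is robust. It satisfies $T^{2/3}L_T\to L^\star(\tau)$ for every $p$ with $p/p_0\in\mathcal K$.*

The short pilot sample keeps the proof simple and is not a recommendation for practice.

## 5 Examples and Existing Tests

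### 5.1 The plug-in and its eigenvalue truncation

Let $W_{st}=1\{|s-t|\le m\}$, and let $W^+$ be $W$ with its negative eigenvalues replaced by zero.

**Proposition 2.**

*(a) The test that rejects when $S^2>c\,Y'QWQY/T$ has rejection probability $\alpha+o(\epsilon)$ uniformly over $\mu=0$ and $\Sigma\in\mathcal S_T(\Lambda)$. Its loss is $o(\epsilon)$ at every benchmark.*

*(b) With $W^+$ in place of $W$, $\liminf L_T>0$ at every benchmark.*

By (a), all of $L^\star T^{-2/3}$ is attributable to heterogeneous means. Part (b) is compatible with Yap (2026), whose level and mean squared error optimality concerns cones that contain the eigenprojectors of $W$. For $m=1$ and white noise, truncation inflates the variance by the factor $2/3+\sqrt3/\pi\approx1.22$.

### 5.2 Moving averages

For white noise, $\tau=m/2$ and the extra ordinates in (5) sit at the frequencies $2\pi j/m$, $j=1,\dots,m-1$. With $\alpha=0.05$ and $\delta=2$, the leading term of the loss is about $1.03\,(m/T)^{2/3}$.

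For $m=1$ and $p(x)=1+\varrho x$, we have $\tau=(1-\varrho)/(2+2\varrho)$. Positive autocorrelation makes robustness cheaper, because it leaves less room for more strongly correlated errors to be concealed by the means.

**Remark 2 (Where to truncate).** To leading order, $K$ is proportional to the positive part of $\sigma^2\cos^2\Theta-1$ with $\sigma^2=1+\tau^2h^2$. For $m=1$ and white noise, this amounts to keeping the excess of the spectral window $1+2\cos\omega$ of $W$ over $3-h^2$. The optimal weights are again a spectral truncation, with the threshold moved from zero to just below the top of the spectrum.

### 5.3 The size–power frontier

**Corollary 2.** *Let $\psi\equiv1$, let $f$ be as in Proposition 1, and put $\omega^{(2)}=2\kappa^2$, which is $-f''(0)$ for smooth $f$. If a sequence of tests has $\alpha_0=\alpha+o(\epsilon)$ and $\alpha_f\le\alpha+s\epsilon+o(\epsilon)$ with $s>0$, then*
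$$\liminf_{T\to\infty}\ T\,L_T\sqrt{s\epsilon/\omega^{(2)}}\ \ge\ \frac{3\pi}5\,\gamma\lambda\sqrt{z\phi(z)/10}.$$

For $\alpha=0.05$, the maximum of the right side over $\delta$ is about $0.337$. This is the constant in the frontier that LLS derive for positive semidefinite kernel and series tests. With heterogeneous means it constrains all tests, including those that know the errors to be either white noise or one given positively correlated AR(1).

## 6 Two-Way Clustering with Serial Correlation

Let $(Y_{gt})$ be a Gaussian $G\times T$ panel with arbitrary means, where $G/T$ has a positive finite limit. The null is that the grand mean is zero. Put $S=\sqrt T\,\bar Y$ and $\theta=\operatorname{Var}(S)$. Robustness is defined as before, over covariances with
$$\operatorname{Cov}(Y_{gt},Y_{g's})=0\ \text{ if }g\ne g'\text{ and }|t-s|>m,\qquad 0<\max_{g,t}\operatorname{Var}(Y_{gt})\le\Lambda\theta.$$
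This is the finite-lag case of the dependence studied by Yap (2026). Dependence within a cluster $g$ is unrestricted, and the latent representation of Chiang, Hansen, and Sasaki (2024) is not assumed.

The benchmark is
$$Y_{gt}=\beta+U_g+X_t+U_{gt},$$
with $X$ as in (1) and independent $U_g\sim N(0,\sigma_1^2)$ and $U_{gt}\sim N(0,\sigma_2^2)$. Let $r=\sigma_1^2T/G$ and $\beta=\pm\delta\sqrt{(\psi(0)+r)/T}$. Then $w=\lim\psi(0)/(\psi(0)+r)$ is the share of $\theta$ due to the time effects.

Compute (5) and $\widehat B$ from the period averages $y_t=\bar Y_{\cdot t}$, and add to (5) the cluster term
$$\widehat V_G=\frac T{G^2}\sum_g(\bar Y_{g\cdot}-\bar Y)^2.$$
Use this sum as $\widehat V$ in (6). Adding a cluster term to a HAC term, without subtracting their overlap, follows Chen and Vogelsang (2024).

**Theorem 3 (Panel envelope).**

*(a) Every robust sequence of tests has $\liminf T^{2/3}L_T\ge w^{5/3}L^\star(\tau)$.*

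*(b) The panel test is robust for every $p$ and $h_0$. With the benchmark $p$ and $h^3=3\pi\lambda w/(2\tau^2T)$, it satisfies $T^{2/3}L_T\to w^{5/3}L^\star(\tau)$.*

The lower bound uses means that vary only over time. Allowing them to vary over clusters and cells as well costs nothing further at this order.

## 7 Conclusion

Under finite-lag Gaussian dependence, robustness to arbitrary means has an exact cost in power. The cost is of order $T^{-2/3}$, with a constant determined by the mean lag of the errors and, in panels, by the share of variance due to time effects. A modified QS test pays exactly that cost. The result also explains why the frontier for positive semidefinite kernels is the relevant one when means may vary: tests that pass beyond it do so by relying on a restriction on the means.

## Appendix A Supplementary Results

Statements hold along arbitrary sequences indexed by $T$, which gives uniformity. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) and Frobenius norms, $C$ is a generic constant, and $\mathbf e$ is a unit vector.

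Let $F_T$ be the Fejér kernel normalized as a probability density on $[-\pi,\pi]$, so that $F_T(\omega)\le C/(T\omega^2)$. Parseval's identity and Bessel's inequality give
$$u'\mathsf T[f]u=\int fF_T,\qquad\|\mathsf T[f]u\|^2\le\int f^2F_T,\qquad\|\mathsf T[f]\|_F^2\le\frac T{2\pi}\int f^2.\tag{7}$$
Differentiating $-H_\delta'(x)=x^{-1/2}\phi(\sqrt x)e^{-\delta^2/2}\cosh(\delta\sqrt x)$ gives
$$cH_\delta'(c)=-\gamma,\qquad c^2H_\delta''(c)=\frac{\gamma(c+1-\lambda)}2,\qquad cH_0''(c)=-\frac{c+1}2H_0'(c).\tag{8}$$

**Lemma 2 (Second-order Neyman–Pearson bound).** *Let $\Delta$ be symmetric with $\|\Delta\|_F^2=O(\epsilon)$, $\mathbf e'\Delta\mathbf e=O(\epsilon)$, and $\|\Delta\mathbf e\|^2=o(\epsilon)$. Let $P_*=N(0,I)$, $P_0=N(0,I+\Delta)$, and $P_1=\frac12N(\delta\mathbf e,I)+\frac12N(-\delta\mathbf e,I)$. For fixed $\rho>0$ and any test $\chi$,*
$$H_\delta(c)-P_1\chi+k\{(1-\rho)P_*\chi+\rho P_0\chi-\alpha\}\ge\gamma\Big(\rho\,\mathbf e'\Delta\mathbf e-\frac{\rho^2}{2\lambda}\|\Delta\|_F^2\Big)-o(\epsilon).$$

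**Lemma 3 (Gaussian $t$-ratios).** *Let $\xi\sim N(0,I)$ and $S=\mathbf e'\xi+d$ with $d=O(1)$. Let $M$ be symmetric with $\|M\|=O(\epsilon)$ and $b:=\|M\|_F^2=O(\epsilon)$.*

*(a) Let $V=\|v+N\xi\|^2+x$, where $N'N=M$, $x\ge0$, and $v$ is arbitrary. If $\operatorname{tr}M+x\ge1+\frac{c+1}2b-o(\epsilon)$, then*
$$\Pr\{S^2>cV\}\le\alpha+d^2+o(\epsilon).$$

*(b) Let $V=\xi'M\xi+2\zeta'\xi+x$. If $\|\zeta\|=o(\epsilon)$, $\mathbf e'M\mathbf e=o(\epsilon)$, and $\mathbb EV=1+O(\epsilon)$, then*
$$\Pr\{S^2>cV\}=H_d(c)+cH_d'(c)(\mathbb EV-1)+c^2H_d''(c)\,b+o(\epsilon).$$

**Lemma 4 (Moments of the estimator).** *Let the tuning $(p,h_0)$ stay in a compact set of admissible values. Let $y\sim N(\nu,\Gamma)$ with $\Gamma=\Gamma_1+\Gamma_0$. Suppose $\Gamma_1$ is symmetric and $m$-banded with entries $O(1)$, and $\Gamma_0\succeq0$ has entries $O(1/T)$. Define*
$$f(\omega)=\frac1T\sum_{s,t}(\Gamma_1)_{st}\cos((s-t)\omega),\qquad v_n=u_n'\Gamma_1u_n,\qquad B=\frac\ell T\sum_nv_n^2,$$
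*and compute $\widehat B$ from $y$.*

*(a) $\|A\|=O(\epsilon)$, the entries of $A$ are $O(1/T)$, and*
$$\operatorname{tr}(QAQ\Gamma_1)=f(0)+\frac{h^2}5\sum_{l\text{ odd}}q_l\tilde f(\omega_l)+o(\epsilon)\ \ge\ u'\Gamma_1u-o(\epsilon).$$

*(b) $\operatorname{tr}\{(QAQ\Gamma)^2\}\le b_TB+o(\epsilon)$. Equality holds if the $v_n$ with $n\ge2$ converge uniformly to a common constant.*

*(c) For every $\eta>0$, $\Pr\{\widehat B<B-\eta\}=o(\epsilon)$. If $\|Q\nu\|^4=o(T/\ell)$, then also $\Pr\{\widehat B>B+\eta\}=o(\epsilon)$.*

## Appendix B Proofs

### B.1 Proofs of Theorems

**Proof of Theorem 1.** For $\eta\in(0,1)$, let
$$f_\eta=(1-\eta)\psi\cos^2\Theta+\eta\{\psi-(\min\psi)\sin^2(\omega/2)\}.$$
By Lemma 1, this is a nonnegative trigonometric polynomial of degree at most $m$. It satisfies the conditions of Proposition 1 with
$$\kappa^2=(1-\eta)\tau^2+\eta\min\psi/(4\psi(0)).$$
For a fixed $\Lambda$ and large $T$, every $\sigma^2\mathsf T[f_\eta]$ lies in $\mathcal S_T(\Lambda)$. Hence $\alpha_{f_\eta}\le\alpha+o(\epsilon)$. Apply (3) with $\rho=1$ and let $\eta\downarrow0$. ∎

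**Proof of Theorem 2.** The test is scale invariant, so normalize $\theta=1$. Write the data as their mean plus a linear function of $\xi\sim N(0,I)$. Then $S=\mathbf e'\xi+d$ and $\widehat V=\|v+N\xi\|^2$. Put $M=N'N$.

(a) Take any sequence of means with $d=O(1)$ and covariances in $\mathcal S_T(\Lambda)$. Lemma 4, with $\Gamma_1=\Sigma$ and $\Gamma_0=0$, gives
$$\|M\|=O(\epsilon),\qquad\operatorname{tr}M\ge1-o(\epsilon),\qquad\|M\|_F^2\le b_TB+o(\epsilon).\tag{9}$$
By Lemma 4(c), there are $\eta_T\to0$ such that $\widehat B\ge(B-\eta_T)_+$ with probability $1-o(\epsilon)$. Put $x_T=\frac{c+1}2b_T(B-\eta_T)_+=O(\epsilon)$. Since $1/\widehat V\ge2-\widehat V$, rejection on that event implies
$$S^2>c\{(1-x_T)\widehat V+2x_T\}.$$
By (9),
$$(1-x_T)\operatorname{tr}M+2x_T\ge1+x_T-o(\epsilon)\ge1+\tfrac{c+1}2\|(1-x_T)M\|_F^2-o(\epsilon).$$
Lemma 3(a) yields
$$\Pr\{\text{reject}\}\le\alpha+d^2+o(\epsilon).\tag{10}$$
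Under the null, $d=0$.

(b) At the benchmark, $v=0$ and $d=\pm\delta+O(1/T)$. Before normalization, $f=\psi+O(1/T)$ and $v_n=\psi(0)+O(1/\ell)$. Also $\mathbf e'M\mathbf e\le\|A\|\,\|Q\Sigma u\|^2$ and $\|Q\Sigma u\|\to0$. Lemmas 1 and 4 give, with $w=1$,
$$\operatorname{tr}M=1+\frac{w\tau^2h^2}5+o(\epsilon),\quad\|M\|_F^2=w^2b_T+o(\epsilon),\quad\mathbf e'M\mathbf e=o(\epsilon),\quad B\to w^2.\tag{11}$$
We keep $w$ in the notation for use in Theorem 3.

The fourth central moment of $\widehat V$ is $O(\epsilon^2)$. Together with Lemma 4(c), this shows that $|\widehat B/\widehat V-w^2|\le\eta$ with probability $1-o(\epsilon)$ for each $\eta>0$. Apply Lemma 3(b) to $\widehat V+\frac{c+1}2b_T(w^2\pm\eta)$, use (8), and let $\eta\downarrow0$. We obtain
$$\begin{aligned}L_T&=\gamma\Big(\frac{w\tau^2h^2}5+\frac{c+1}2w^2b_T\Big)-\frac{\gamma(c+1-\lambda)}2w^2b_T+o(\epsilon)\\&=\gamma\Big(\frac{w\tau^2h^2}5+\frac{3\pi\lambda w^2}{5Th}\Big)+o(\epsilon).\end{aligned}$$
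At $h^3=3\pi\lambda w/(2\tau^2T)$, the leading term is $\frac35\gamma w\tau^2h^2=w^{5/3}L^\star(\tau)\epsilon$. ∎

**Proof of Theorem 3.** (a) Consider the null laws $Y_{gt}=\mu_t+U_g+X_t+U_{gt}$ with $\bar\mu=0$ and $X\sim N(0,\sigma^2\mathsf T[f_\eta])$. The proof of Proposition 1 uses only $\sigma\to1$, and these laws satisfy the panel conditions for a fixed $\Lambda$.

Under them and under the benchmark, $Y_{gt}=y_t^\circ+(U_g-\bar U+U_{gt})$. The second term is independent of $y^\circ$ and has the same law in all cases. Averaging over it turns any test into a test based on $y^\circ$ with the same rejection probabilities. The covariance of $y^\circ$ is $\operatorname{Var}(X)+ruu'$. Apply Proposition 1(b) with $\rho=1$, and let $\eta\downarrow0$.

(b) It suffices to verify (9) and (11), with $\theta=1$. The covariance of the period averages is $\Gamma_1+\Gamma_0$, where
$$\Gamma_1=G^{-2}\sum_{g\ne g'}\operatorname{Cov}(Y_{g\cdot},Y_{g'\cdot}),\qquad\Gamma_0=G^{-2}\sum_g\operatorname{Var}(Y_{g\cdot}).$$
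These matrices meet the conditions of Lemma 4.

Write $M=M_1+M_G$ for the two parts of the estimator. The covariance matrix of the cluster averages has diagonal entries at most $\Lambda$, and other entries at most $(2m+1)\Lambda/T$ in absolute value. Its norm is therefore $O(1)$. It follows that
$$\|M_G\|=O(1/T),\qquad\|M_G\|_F^2=O(1/T),\qquad\operatorname{tr}M_G=u'\Gamma_0u-1/G.$$
Since $\Gamma_0\succeq0$, Lemma 4(a) gives $\operatorname{tr}M_1\ge u'\Gamma_1u-o(\epsilon)$. Moreover, $\|M\|_F^2=\|M_1\|_F^2+O(T^{-5/6})$. With Lemma 4(b), this proves (9).

At the benchmark, use instead the decomposition $\Gamma_1=\Psi/\theta$ and $\Gamma_0=(ruu'+\sigma_2^2I/G)/\theta$, where $\theta=\psi(0)+r+O(1/T)$ is the variance before normalization. Then $\operatorname{tr}(QAQ\Gamma_0)=O(1/T)$, $\operatorname{tr}M_G=r/\theta+O(1/T)$, $\|Q\Gamma u\|\to0$, and $v_n\to w$ uniformly. Lemmas 1 and 4 give (11). ∎

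### B.2 Proofs of Propositions

**Proof of Proposition 1.** We prove (b), which contains (a). Set
$$h^3=\frac{3\pi\lambda w}{2\rho\kappa^2T},\qquad\sigma^2=1+\kappa^2h^2,\qquad j_+=(\sigma^2f-\psi)_+,\qquad j_-=(\psi-\sigma^2f)_+.$$
The assumptions on $f$ imply $j_-\le C\omega^2$. They also imply that, for large $T$, $j_+$ is supported on $|\omega|\le2h$ and
$$j_+/\psi=\kappa^2(h^2-\omega^2)_++o(h^2)\quad\text{uniformly}.\tag{12}$$

*Step 1: the null mixture.* Draw $\mu\sim N(0,Q\mathsf T[j_-]Q)$, so that $\bar\mu=0$. Add independent errors with covariance $\sigma^2\mathsf T[f]+ruu'$. The rejection probability under this mixture is at most $\alpha_f$. The mixture is centered Gaussian with covariance
$$\Psi_r+\mathsf T[j_+]+\Omega,\qquad\Psi_r=\Psi+ruu',\qquad\Omega=-uv'-vu'+(u'v)uu',$$
where $v=\mathsf T[j_-]u$. By (7), $u'v=O(1/T)$ and $\|v\|^2=O(1/T)$. Define
$$\Delta=\Psi_r^{-1/2}(\mathsf T[j_+]+\Omega)\Psi_r^{-1/2},\qquad\mathbf e=\Psi_r^{-1/2}u/\|\Psi_r^{-1/2}u\|.$$
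Since $\Psi_r\succeq(\min\psi)I$, we have $\|\Delta\|^2=O(1/T)=o(\epsilon)$.

*Step 2: the direction of the mean.* We have $\Psi u=\psi(0)u+a$, where $a$ has at most $2m$ nonzero entries, each $O(T^{-1/2})$. Hence $\tilde u:=\psi(0)\Psi^{-1}u=u-\Psi^{-1}a$ satisfies
$$\|\tilde u-u\|=O(T^{-1/2}),\qquad u'\tilde u=1-\tilde u'a/\psi(0)=1+O(1/T).$$
By the Sherman–Morrison formula, $\Psi_r^{-1}u$ is proportional to $\tilde u$, and $(\psi(0)+r)u'\Psi_r^{-1}u=1+O(1/T)$. After multiplication by $\Psi_r^{-1/2}$, the alternative is therefore within $O(1/T)$ of $P_1$ in total variation.

Next, $\tilde u'v=O(1/T)$, so $\tilde u'\Omega\tilde u=O(1/T)$. The kernel $F_T$ puts mass $1-o(1)$ on $|\omega|\le T^{-1/2}$. Thus (7) and (12) give
$$\mathbf e'\Delta\mathbf e=\frac{\tilde u'(\mathsf T[j_+]+\Omega)\tilde u}{\tilde u'\Psi_r\tilde u}=w\kappa^2h^2+o(\epsilon).$$

*Step 3: the size of the perturbation.* Let $\mathsf C$ be the $(T+m)\times T$ matrix of convolution with $p$. Then $\Psi=\mathsf C'\mathsf C$ and $\mathsf T[j_+]=\mathsf C'\,\mathsf T_{T+m}[j_+/\psi]\,\mathsf C$, where the subscript gives the dimension. The matrix $\mathsf C\Psi_r^{-1/2}$ is a contraction, and $\|\Omega\|_F=O(T^{-1/2})$. By (7) and (12),
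$$\|\Delta\|_F^2\le\frac{T+m}{2\pi}\int(j_+/\psi)^2+o(\epsilon)=\frac{8}{15\pi}T\kappa^4h^5+o(\epsilon).$$

*Step 4: conclusion.* By Lemma 2, the left side of (3) is at least
$$\gamma\Big(\rho w\kappa^2h^2-\frac{4\rho^2}{15\pi\lambda}T\kappa^4h^5\Big)-o(\epsilon)=\frac35\gamma\rho w\kappa^2h^2-o(\epsilon).$$
The leading term equals $\rho^{1/3}w^{5/3}L^\star(\kappa)\epsilon$. ∎

**Proof of Proposition 2.** (a) Normalize $\theta=1$ and let $M=\Sigma^{1/2}QWQ\Sigma^{1/2}/T$. Both $W$ and $\Sigma$ have bounded norm, $\operatorname{tr}(W\Sigma)=T$, and $QWQ-W$ has rank at most two. Hence $\|M\|$, $\|M\|_F^2$, and $\operatorname{tr}M-1$ are all $O(1/T)$. Apply Lemma 3(b).

(b) Let $W^-=W^+-W\succeq0$. At the benchmark the estimator has variance $O(1/T)$ and mean
$$\psi(0)+\operatorname{tr}(W^-\Psi)/T+O(1/T)\ \ge\ \psi(0)+(\min\psi)\operatorname{tr}(W^-)/T+O(1/T).$$
By Szegő's eigenvalue distribution theorem, $\operatorname{tr}(W^-)/T\to\frac1{2\pi}\int(-D_m)_+$, where $D_m(\omega)=1+2\sum_{j=1}^m\cos j\omega$. This limit is positive because $D_m$ changes sign. Since $H_\delta$ is strictly decreasing, the loss stays bounded away from zero. ∎

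### B.3 Proofs of Lemmas

**Proof of Lemma 1.** Let $p^*(x)=x^mp(1/x)$. At $x=e^{i\omega}$, we have $p^*/p=e^{2i\Theta}$ and $\psi=x^{-m}pp^*$. Therefore
$$\psi\cos^2\Theta=\tfrac14|p+p^*|^2,\qquad\psi\sin2\Theta=\frac{x^{-m}(p^{*2}-p^2)}{2i}.$$
The first identity proves the first claim. Since $|p_m|<|p_0|$, the second function is a trigonometric polynomial of exact degree $m$. Its $2m$ complex zeros modulo $2\pi$ are thus $0,\omega_1,\dots,\omega_{2m-1}$, all simple.

The function
$$\frac{\psi(0)f-f(0)\psi}{\psi\sin2\Theta\,\sin^2(\omega/2)}=\frac{\tilde f-\tilde f(0)}{\sin2\Theta\,\sin^2(\omega/2)}$$
is meromorphic and $2\pi$-periodic, and it tends to zero as $|\operatorname{Im}\omega|\to\infty$. Its residues over one period sum to zero. The residue at $0$ is $\tilde f''(0)/\tau$, and the residue at $\omega_l$ is $(2/\tau)(-1)^lq_l\{\tilde f(\omega_l)-\tilde f(0)\}$. Hence
$$\tfrac12\tilde f''(0)+\sum_l(-1)^lq_l\{\tilde f(\omega_l)-\tilde f(0)\}=0.$$
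Taking $f=\psi\cos^2\Theta$ gives $\sum_{l\text{ odd}}q_l=\tau^2$. Substituting this back gives (4). ∎

**Proof of Lemma 2.** Split the observation into $s=\mathbf e'\xi$ and its orthogonal component $\xi_\perp$. Let $R$ be the likelihood ratio of $\xi_\perp$ under $P_0$ relative to $P_*$. Under $P_0$, the law of $s$ given $\xi_\perp$ is $N(d,v)$, where $d$ is linear in $\xi_\perp$. The Gaussian conditioning formulas and $\|\Delta\mathbf e\|^2=o(\epsilon)$ give
$$\mathbb E_*d^2=o(\epsilon),\qquad v=1+\mathbf e'\Delta\mathbf e+o(\epsilon).$$

*Step 1: moments of $R$.* Let $\eta_j$ be the eigenvalues of the compression of $\Delta$ to $\mathbf e^\perp$. Then $\sum\eta_j^2=\|\Delta\|_F^2+o(\epsilon)$. For $n=0,\dots,4$,
$$\mathbb E_*R^n=\prod_j(1+\eta_j)^{-(n-1)/2}\{1-(n-1)\eta_j\}^{-1/2}=1+\frac{n(n-1)}4\sum_j\eta_j^2+O(\epsilon^{3/2}).$$
Thus $\mathbb E_*R=1$ and $\mathbb E_*(R-1)^2=\frac12\|\Delta\|_F^2+o(\epsilon)$. The fourth difference of a quadratic vanishes, so $\mathbb E_*(R-1)^4=O(\epsilon^{3/2})$. By Cauchy–Schwarz, $\mathbb E_*|R-1|^3=O(\epsilon^{5/4})$.

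*Step 2: reduction to one dimension.* Let $\Xi(s)=e^{-\delta^2/2}\cosh(\delta s)$, so that $\Xi(z)=k$. Let $\phi_{d,v}$ be the $N(d,v)$ density, and put
$$J(R,d,v)=\int\big[\{\Xi(s)-k(1-\rho)\}\phi(s)-k\rho R\,\phi_{d,v}(s)\big]_+ds.$$
Since $0\le\chi\le1$,
$$P_1\chi-k(1-\rho)P_*\chi-k\rho P_0\chi\le\mathbb E_*J(R,d,v).\tag{13}$$
The function $J$ is bounded and even in $d$.

*Step 3: expansion of $J$.* There is $c_1>0$ such that $\Xi(s)-k+k\rho\ge k\rho\,e^{2c_1|s|}$ for $|s|\ge2z$. For such $s$, and for $(R,d,v)$ in a small fixed neighborhood of $(1,0,1)$,
$$\log(R\phi_{d,v}/\phi)\le c_1|s|+|v-1|s^2.$$
The bracket in $J$ is therefore nonnegative for $2z\le|s|\le c_1/|v-1|$. As $v-1=O(\epsilon)$, removing the positive-part operation on $|s|>2z$ changes $J$ by $o(\epsilon)$, uniformly in the neighborhood.

Call the modified function $\tilde J$. After shrinking the neighborhood, the bracket has exactly two zeros in $[-2z,2z]$, both simple and near $\pm z$. By the implicit function theorem, $\tilde J$ is smooth. At $d=0$ and $v=1$, the positive zero solves $\Xi(s)=k(1-\rho)+k\rho R$, so its derivative in $R$ at $R=1$ is $\rho z/\lambda$. At $(1,0,1)$ we thus have
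$$\tilde J=H_\delta(c)-k\alpha,\qquad\tilde J_R=-k\rho\alpha,\qquad\tilde J_{RR}=2\rho^2\gamma/\lambda,\qquad\tilde J_v=-\rho\gamma.$$
Taylor's theorem gives
$$\begin{aligned}J\le{}&H_\delta(c)-k\alpha-k\rho\alpha(R-1)+\frac{\rho^2\gamma}\lambda(R-1)^2-\rho\gamma(v-1)\\&+C\{d^2+|R-1|^3+\epsilon|R-1|\}+o(\epsilon).\end{aligned}$$
Because $J$ is bounded, enlarging $C$ makes this valid for all $R\ge0$ and all $d$. Take expectations using Step 1, and substitute into (13). ∎

**Proof of Lemma 3.** Write $\xi=S\mathbf e+\xi_0$, where $\xi_0=\xi_\perp-d\mathbf e$ is independent of $S$. Then $V=V_0+2V_1S+aS^2$, where $a=\mathbf e'M\mathbf e$ and $V_0,V_1$ are functions of $\xi_0$. Put $U=V_0/(1-ca)$ and $s_0=cV_1/(1-ca)$. Completing the square gives
$$\Pr\{S^2>cV\}=\mathbb EH_{d-s_0}(cU+s_0^2).\tag{14}$$
Since $U$ is a Gaussian polynomial of degree at most two, $\mathbb E|U-\mathbb EU|^3\le C(\operatorname{Var}U)^{3/2}$.

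(a) For every $x$, the function $d\mapsto H_d(x)$ is even with second derivative at most $1/2$. So (14) is at most $\mathbb EH_0(cU)+d^2+\mathbb Es_0^2$. Let $v_0=v-dN\mathbf e$ and
$$D=\|v_0\|^2+\operatorname{tr}M+x\ \ge\ \|v_0\|^2+1+\tfrac{c+1}2b-o(\epsilon).$$
Then
$$\mathbb EV_0=D-a,\qquad\operatorname{Var}V_0\le2b+4\|M\|\|v_0\|^2,\qquad\mathbb EV_1^2\le a\|v_0\|^2+\|M\|^2.$$
It suffices to treat subsequences along which $D$ converges in $[1,\infty]$.

If $D\to\infty$, then $V\to\infty$ in probability and the rejection probability vanishes. If $D\to D_\infty\in(1,\infty)$, then $\mathbb Es_0^2\to0$ and $\mathbb EH_0(cU)\to H_0(cD_\infty)<\alpha$.

If $D\to1$, then $v_0\to0$. Hence $\mathbb Es_0^2=o(\epsilon)$ and $\operatorname{Var}U\le2b+o(\epsilon)$. Also $\mathbb EU\ge D$ eventually, because $a\ge0$ and $cD>1$. The function $H_0$ is bounded, decreasing, and smooth near $c$, with $H_0''(c)>0$. Expanding at $c\,\mathbb EU$ gives
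$$\mathbb EH_0(cU)\le H_0(cD)+c^2H_0''(c)b+o(\epsilon)\le\alpha+\Big\{\frac{c+1}2cH_0'(c)+c^2H_0''(c)\Big\}b+o(\epsilon).$$
The term in braces vanishes by (8).

(b) Here $V_1=\mathbf e'(M\xi_0+\zeta)$, so $\mathbb Es_0=o(\epsilon)$ and $\mathbb Es_0^2=O(\epsilon^2)$. Further, $\mathbb EU=\mathbb EV+o(\epsilon)$ and $\operatorname{Var}U=2b+o(\epsilon)$. The integrand in (14) is bounded, and it is smooth in $(s_0,U)$ near $(0,1)$. Expand it to first order in $s_0$ and second order in $U-1$. The remainder is at most $C(s_0^2+|s_0||U-1|+|U-1|^3)$, whose expectation is $O(\epsilon^{3/2})$. ∎

**Proof of Lemma 4.** The integral in (5) contributes $\mathsf T[\varsigma]$ to $A$, where
$$\varsigma=\frac{2\pi}T\{1+O(\epsilon)\}K\,\frac{\psi(0)}\psi=O(\epsilon).$$
Each even node contributes $O(\epsilon)$ times the matrix with entries $\cos((s-t)\omega_l)/T$. That matrix has rank at most two and norm at most one, and it maps $u$ to a vector of length $O(1/T)$. The bounds on $\|A\|$ and on the entries of $A$ follow.

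(a) Let $a_T=3\pi/(2Th)$. Since $\varsigma-a_T=o(\epsilon)$ on $|\omega|\le T^{-1/2}$, (7) gives $\|Au-a_Tu\|=o(\epsilon)$. As $\|\Gamma_1\|=O(1)$ and $u'\Gamma_1u=f(0)$,
$$\operatorname{tr}(QAQ\Gamma_1)=\operatorname{tr}(A\Gamma_1)-a_Tf(0)+o(\epsilon).$$
The trace $\operatorname{tr}(A\Gamma_1)$ is the right side of (5) with $\tilde f$ in place of $\mathcal I$. Moreover,
$$\int K\tilde f=f(0)+\frac{h^2}{10}\tilde f''(0)+O(h^4).$$
Formula (4) now gives the equality.

For the inequality, multiply $\Gamma$ entrywise by the Bartlett weights $(1-|s-t|/\lfloor\sqrt T\rfloor)_+$. The product is positive semidefinite. Evaluating its quadratic form at the vector $(T^{-1/2}e^{it\omega})_t$ gives $f(\omega)\ge-O(T^{-1/2})$, which suffices.

(b) Let $A_K=\mathsf T[2\pi K/T]$. The description of $A$ above and (7) give $\|QAQ-A_K\|_F=o(\sqrt\epsilon)$. By Parseval's identity, each column of $A_K$ has squared length at most $2\pi T^{-2}\int K^2=b_T/T$, and its first differences have squared length at most $h^2b_T/T$. Since $|\int Ke^{ij\omega}|\le C\min\{1,(hj)^{-2}\}$ and $Th\to\infty$, we also have $\|A_K\|_F^2=b_T(1+o(1))$.

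Let $P=\sum_nu_nu_n'$. Within a block, the sum of squared deviations from the block mean is at most $\ell^2$ times the sum of squared first differences. Allowing for the incomplete block,
$$\|(I-P)A_K\|_F^2\le(\ell^2h^2+\ell/T)\,b_T=o(\epsilon).$$
Hence $\|A_K-PA_KP\|_F=o(\sqrt\epsilon)$. In addition, $\|QAQ\Gamma_0\|_F\le\|A\|\|\Gamma_0\|_F=O(\epsilon)$, and bandedness gives $\|P\Gamma_1P-\sum_nv_nu_nu_n'\|=O(1/\ell)$.

Make these replacements in turn, using $|\operatorname{tr}X^2-\operatorname{tr}Z^2|\le\|X-Z\|_F(\|X\|_F+\|Z\|_F)$. We obtain
$$\operatorname{tr}\{(QAQ\Gamma)^2\}=\sum_{n,n'}(u_n'A_Ku_{n'})^2v_nv_{n'}+o(\epsilon).$$
Now $v_nv_{n'}\le(v_n^2+v_{n'}^2)/2$, and $\sum_{n'}(u_n'A_Ku_{n'})^2\le\|A_Ku_n\|^2\le\ell b_T/T$. This proves the inequality.

If $v_n\to v_\infty$ uniformly for $n\ge2$, the terms involving the first block contribute $O(\ell b_T/T)$. The sum is then $v_\infty^2\|PA_KP\|_F^2+o(\epsilon)=b_TB+o(\epsilon)$.

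(c) Let $Z_n=u_n'Q(y-\nu)$. Then $\operatorname{Var}Z_n=v_n+o(1)$ uniformly, so $\frac\ell{3T}\mathbb E\|Z\|_4^4=B+o(1)$. Since $\|\Gamma\|=O(1)$, the norm $\|Z\|_4$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it lies within $\log T$ of $(\mathbb E\|Z\|_4^4)^{1/4}$ with probability $1-o(\epsilon)$. This proves both claims when $\nu=0$.

Anderson's (1955) inequality states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. It extends the first claim to every $\nu$. The second follows from the triangle inequality, because the translation has $4$-norm at most $\|Q\nu\|$. ∎

### B.4 Proofs of Corollaries

**Proof of Corollary 1.** Let $T_0=\lfloor T^{1/7}\rfloor$ and normalize $\theta=1$. Given the pilot sample, the tuning is fixed and $Y\sim N(\tilde\mu,\Sigma-\Sigma^\circ)$, where $\Sigma^\circ=\operatorname{Var}(\tilde\mu)\preceq\Sigma$. Both $\tilde\mu-\mu$ and $\Sigma^\circ$ are supported on the first $T_0+m$ coordinates, so $u'\Sigma^\circ u=O(T_0/T)$.

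The conditional covariance vanishes on the pilot rows and columns. Elsewhere it differs from $\Sigma$ only in one $m\times m$ diagonal block. It therefore lies in $\mathcal S_T(2\Lambda)$ for large $T$.

Bound (10) holds uniformly over the tuning and over means with $|d|\le1$, and it is trivial for $|d|>1$. Under the null, $\mathbb Ed^2=O(T_0/T)=o(\epsilon)$. Averaging over the pilot proves robustness.

At a benchmark, $\max_t|\tilde\mu_t-\beta|\le\log T$ with probability $1-o(\epsilon)$. On that event $\|Q\tilde\mu\|^4=o(T/\ell)$. The entries of $QAQ$ are $O(1/T)$, so
$$\|v\|^2=\tilde\mu'QAQ\tilde\mu=O(T_0^2\log^2T/T)=o(\epsilon),\qquad\|N'v\|=o(\epsilon).$$
Conditioning changes $f$ by $O(T_0/T)$, changes $\Sigma u$ by $o(1)$, and leaves $v_n$ unchanged for $n\ge2$ and large $T$.

The argument for Theorem 2(b) therefore gives conditional power $H_d(c)-\epsilon\mathcal L(\hat p)+o(\epsilon)$, uniformly on that event. Here $\mathcal L$ is obtained by using the bias from Lemma 4(a) at the tuning $\hat p$. It is continuous on $\mathcal K$, and $\mathcal L(p/p_0)=L^\star(\tau)$. Finally, $d$ has mean $\pm\delta+O(T_0/T)$ and variance $O(T_0/T)$, so $\mathbb EH_d(c)=H_\delta(c)+o(\epsilon)$. Consistency of $\hat p$ and bounded convergence complete the proof. ∎

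**Proof of Corollary 2.** By (3), $\liminf T^{2/3}L_T\ge\rho^{1/3}L^\star(\kappa)-\rho ks$ for every $\rho>0$. The maximum over $\rho$ is $\frac23L^\star(\kappa)^{3/2}(3ks)^{-1/2}$. Substitute (2), $\gamma/k=z\phi(z)$, and $\kappa^2=\omega^{(2)}/2$. ∎
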